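# The Price of Nesting Ellipsoidal Disturbance Bounds in Robust Learning MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Learning Model Predictive Control (LMPC) can bound unmodelled dynamics by an ellipsoid that is recomputed from data after each iteration and must lie inside its predecessor. We determine the worst-case cost of this nesting as the dimension $n$ grows. For disturbances satisfying known incremental quadratic constraints, we compare the trace of the shape matrix, at every iteration, with that of the best ellipsoid around the unfalsified disturbances. The optimal ratio for a causal estimator is $\ln n+O(\ln\ln n)$, whereas minimizing the trace at each step can permanently lose a factor arbitrarily close to $n$. The lower bound holds for noise-free linear unmodelled dynamics and randomized estimators. The leading constant relies on the fact that an observed disturbance is never falsified: for arbitrary decreasing sets, the optimal deterministic ratio is $e\ln n+O(\ln\ln n)$. Both upper bounds come from explicit recursions that post-process a non-nested estimator.

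## I. Introduction

Ellipsoidal descriptions of bounded uncertainty go back to Schweppe's work on state estimation [2] and to bounded-error identification [3]. An ellipsoid has fixed complexity, and its shape can follow the directions in which data have been informative.

Robust Model Predictive Control (MPC) with model updates asks for one more property. Each uncertainty set should be contained in the previous one, so that constraints tightened earlier remain valid. Adaptive schemes commonly achieve this with polytopes of fixed orientation [4], [5].

For iterative tasks, Nair and Borrelli [1] impose nesting on ellipsoids of free shape. Building on [6], [7], they use trajectory data and incremental quadratic constraints to enclose the disturbance support. A semi-definite program (SDP) minimizes the trace of the shape matrix subject to inclusion in the previous ellipsoid. They establish containment and nesting, but do not compare the result with what the data would allow. A tight ellipsoid can obstruct all later ones, so we ask:

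*How close to the smallest enclosing ellipsoid can a nested sequence stay, if future data are unknown?*

The closest earlier work that we know concerns streaming ellipsoidal rounding [8]–[10]. There, ellipsoids approximate a growing convex hull, and the guarantees depend on an aspect ratio, a condition number or the bit size of the data. Lower bounds for monotone algorithms, and the failure of a greedy volume rule, are discussed in [8], [9]. Nested convex body chasing [11] treats decreasing sets, but charges for the movement of a point. We know of no earlier sublinear bound for our question. Balls centred at an observed disturbance give the ratio $4n$.

Our contributions are as follows.

1. We construct nested support estimates with trace ratio $\ln n+O(\ln\ln n)$, independently of the number of iterations and the conditioning of the sets. The same bound holds for every monotone norm of the shape matrix.
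2. We show that the leading term is optimal for the trace. When no point is known to remain in all future sets, we show that the optimal deterministic ratio is asymptotically $e$ times larger. Both results extend to each fixed Schatten criterion.
3. For Lipschitz side information, we identify two separate obstructions in the SDP of [1]. Its greedy objective can lose a factor approaching $n$, and its constant multipliers impose a floor that no amount of data removes.

Section II formulates the problem and states the main result. Section III gives the constructions and Section IV proves their optimality. Section V examines the Lipschitz case.

## II. Problem Formulation

### A. System Model and Uncertainty Description

Consider the system
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad d_t\in D(q_t)\subset\mathbb R^n,$$
where $q_t=(x_t,u_t)$ lies in a box $\mathcal Z=\mathcal X\times\mathcal U$. The function $f$ is known and the set-valued map $D$ is not. We use the side information of [1].

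**Assumption 1.** The sets $D(q)$ are nonempty. Finitely many known quadratic polynomials $Q_k$ satisfy $Q_k(q-q',z-z')\ge0$ for all $q,q'\in\mathcal Z$, $z\in D(q)$ and $z'\in D(q')$.

Each iteration $j=0,1,\dots$ supplies a finite, nonempty batch of samples $(q_i,d_i)$ with $q_i\in\mathcal Z$. The *unfalsified set* is
$$K_j=\{z:\ \exists q\in\mathcal Z,\ Q_k(q-q_i,z-d_i)\ge0\ \ \forall k,i\},$$
where $i$ ranges over the samples collected so far. These sets decrease and contain the support $\mathcal D=\bigcup_{q\in\mathcal Z}D(q)$. We consider instances in which each $K_j$ is bounded and has at least two points.

### B. Size of an Ellipsoid

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ its unit ball. For $S\succ0$, write
$$|z|_S^2=z^\top S^{-1}z,\qquad E(c,S)=\{z:|z-c|_S\le1\}.$$
Comparing widths shows that
$$E(c,S)\subseteq E(c',S')\ \Longrightarrow\ S\preceq S'.\tag{1}$$
We measure an ellipsoid by a nonnegative function $\phi$ of its shape matrix.

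**Assumption 2.** The function $\phi$ is monotone and positively homogeneous on the positive semi-definite cone. For some $\nu\in(0,1]$:

- (A) $S\preceq\phi(S)I$;
- (B) $\phi(S+S')^\nu\le\phi(S)^\nu+\phi(S')^\nu$;
- (C) $P\mapsto1/\phi(P^{-1})$ is superadditive on positive definite matrices;
- (D) $z\mapsto\phi(zz^\top)$ is convex.

We write $N=\phi(I)\ge1$. By a *monotone norm* we mean a monotone, positively homogeneous, subadditive function on this cone that vanishes only at $0$.

**Proposition 1.** Assumption 2 holds for:

1. the Schatten criteria $\phi_p(S)=(\operatorname{tr}S^p)^{1/p}$, $0<p<\infty$, with $\nu=\min\{1,p\}$ and $N=n^{1/p}$;
2. every monotone norm, after a linear change of coordinates, with $\nu=1$ and $N=n$.

*Proof.* See the appendix. ∎

The objective in [1] is the trace $\phi_1$. Monotone norms also describe constraint tightening. For example, let $A$ be a linear error dynamics matrix whose squared spectral radius is less than $\lambda<1$. The usual invariant ellipsoid has shape
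$$\Sigma(S)=(1-\lambda)^{-1}\sum_{k\ge0}\lambda^{-k}A^kS(A^k)^\top.$$
Its largest squared coordinate half-width, $\max_i\Sigma(S)_{ii}$, is a monotone norm of $S$.

### C. Nested Estimators

Define $\operatorname{opt}(K)=\inf\{\phi(S):K\subseteq E(c,S)\}$.

**Definition 1.** A *nested estimator* uses the information available at iteration $j$ to output $E_j=E(c_j,S_j)$ with
$$K_j\subseteq E_j\subseteq E_{j-1},\qquad E_{-1}=\mathbb R^n.$$
It has *ratio* $R$ if $\phi(S_j)\le R\operatorname{opt}(K_j)$ for every instance and every $j$.

Let $R_{\rm sup}(n,\phi)$ be the infimal ratio of deterministic estimators for the support problem above, with any number of inputs. Let $R_{\rm gen}(n,\phi)$ be the same quantity when the estimator is shown an arbitrary decreasing sequence of bounded sets, each with at least two points.

In the support problem, any observed disturbance belongs to all future sets. In parameter identification, for instance, no such point is known.

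**Theorem 1 [Price of Nesting].** Fix $p\in(0,\infty)$. As $n\to\infty$,
$$R_{\rm sup}(n,\phi_p)=\frac1p\ln n+O(\ln\ln n),\qquad R_{\rm gen}(n,\phi_p)=\frac ep\ln n+O(\ln\ln n).$$
The implied constants depend only on $p$.

*Approach Overview.* The upper bounds, Theorems 2 and 3, use weighted sums of quadratic forms, as in [2], [3]. Short axes are padded first, a device also used in [8]. A padded form stops mattering once the size has decreased by a further factor of about $N$, so only a window of logarithmic length must be paid for. Theorems 4 and 5 show that the whole window must be paid for. Without a known common point, the window can be made to slide. This produces a delay inequality, whose classical threshold $1/e$ [12] gives the second constant.

## III. Construction of Nested Ellipsoids

### A. Reference Ellipsoids and Weights

Both constructions take *reference ellipsoids* $E(b_j,T_j)\supseteq K_j$ from any estimator, nested or not. We retain the previous reference whenever the new one is larger. Thus $\tau_j=\phi(T_j)$ is non-increasing, and we set $\tau_{-1}=\infty$.

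Our guarantees are relative to $\tau_j$. The upper bounds in Theorem 1 follow by taking $\tau_j/\operatorname{opt}(K_j)$ arbitrarily close to one. We do not claim that such references can always be computed efficiently.

For $\varepsilon\in(0,1]$ and $\gamma\in[0,1/2)$, define
$$\kappa=(1+2\varepsilon^\nu)^{1/\nu},\qquad \omega_i=\tau_i\big(\tau_i^{\gamma-1}-\tau_{i-1}^{\gamma-1}\big)\ge0.$$

**Lemma 1.** Let Assumption 2 hold.

1. If $\tilde T_i\succ0$ and $\phi(\tilde T_i)\le\kappa\tau_i$, then $P_j=\sum_{i\le j}\omega_i\tilde T_i^{-1}$ satisfies $\phi(P_j^{-1})\le\kappa\tau_j^{1-\gamma}$.
2. If $\psi\ge0$ and $\xi\psi(\xi)$ is non-decreasing on $[1,\infty)$, then
$$\sum_{i\le j}\omega_i\psi(\tau_i/\tau_j)\le(1-\gamma)\tau_j^\gamma\int_1^\infty\psi(\xi)\xi^{\gamma-1}\,d\xi.$$

*Proof.* By (C) and telescoping,
$$\frac1{\phi(P_j^{-1})}\ge\sum_{i\le j}\frac{\omega_i}{\kappa\tau_i}=\frac{\tau_j^{\gamma-1}}\kappa.$$
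For the second statement, write
$$\omega_i=(1-\gamma)\int_{\tau_i}^{\tau_{i-1}}\tau_i\,t^{\gamma-2}\,dt.\tag{2}$$
On this interval, $\tau_i\psi(\tau_i/\tau_j)\le t\psi(t/\tau_j)$. Sum over $i$ and substitute $t=\tau_j\xi$. ∎

### B. Construction with an Observed Disturbance

Translate coordinates so that the first observed disturbance is $0$. Then $0\in K_j$ for all $j$. Simply re-centring the references at $0$ could cost a factor of four. A rank-one correction keeps this factor out of the leading term.

Take $\gamma=0$ and $P_{-1}=0$. At iteration $j$, perform three steps.

- **Step 1.** Let $v_j$ be the projection of $b_j$, in the norm $|\cdot|_{T_j}$, onto the closed convex set
$$C_j=\{v:\phi(vv^\top)\le\varepsilon^2\tau_j\}.$$
For Schatten criteria, $C_j$ is a Euclidean ball.
- **Step 2.** Update
$$\tilde T_j=T_j+\frac{v_jv_j^\top}{\varepsilon}+\frac{\varepsilon\tau_j}{N}I,\qquad P_j=P_{j-1}+\Big(1-\frac{\tau_j}{\tau_{j-1}}\Big)\tilde T_j^{-1}.$$
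- **Step 3.** Output $E_j=E(0,MP_j^{-1})$, where
$$M=(1+\varepsilon)\ln\frac{4eN}{\varepsilon}+3\ln\frac{4e}{\varepsilon^2}.$$

**Theorem 2 [Support Construction].** Under Assumptions 1 and 2, these ellipsoids satisfy $K_j\subseteq E_j\subseteq E_{j-1}$ and $\phi(S_j)\le\kappa M\tau_j$. For fixed $\nu$ and $\varepsilon=(\ln N)^{-1/\nu}$,
$$\kappa M=\ln N+O(\ln\ln N)\quad\text{as }N\to\infty.$$

*Proof.* The matrices $P_j$ increase, which gives nesting. Each term added to $T_i$ has size at most $\varepsilon\tau_i$, so (B) gives $\phi(\tilde T_i)\le\kappa\tau_i$. The size bound follows from Lemma 1.

For containment, fix $z\in K_j$ and $i\le j$, and put $\xi=\tau_i/\tau_j$. Both $0$ and $z$ belong to $E(b_i,T_i)$. Hence
$$|z|^2_{\tilde T_i}\le|z|^2_{T_i}\le4.\tag{3}$$
The case $i=j$ gives $zz^\top\preceq4T_j$, and therefore $\|z\|^2\le\phi(zz^\top)\le4\tau_j$. The identity term in $\tilde T_i$ then yields
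$$|z|^2_{\tilde T_i}\le\frac{4N}{\varepsilon\xi}.\tag{4}$$

Now suppose that $\xi\ge4/\varepsilon^2$. Then $z\in C_i$. Projection is non-expansive, so $|z-v_i|_{T_i}\le|z-b_i|_{T_i}\le1$. For every $y$, Cauchy–Schwarz gives
$$y^\top z\le\sqrt{y^\top T_iy}+|y^\top v_i|\le\sqrt{1+\varepsilon}\,\sqrt{y^\top\tilde T_iy}.$$
Thus
$$|z|^2_{\tilde T_i}\le1+\varepsilon\quad\text{if }\xi\ge4/\varepsilon^2.\tag{5}$$

Together, (3)–(5) imply $|z|^2_{\tilde T_i}\le\psi(\xi)$, where
$$\psi(\xi)=(1+\varepsilon)\min\Big\{1,\frac{4N}{\varepsilon\xi}\Big\}+3\min\Big\{1,\frac4{\varepsilon^2\xi}\Big\}.$$
Lemma 1 gives $z^\top P_jz\le\int_1^\infty\psi(\xi)\,d\xi/\xi=M$, so $z\in E_j$.

Finally, the stated choice of $\varepsilon$ gives $\kappa=1+O(1/\ln N)$ and $M=\ln N+O(\ln\ln N)$. ∎

### C. Construction without a Known Common Point

The centre must now be allowed to move. Take $\gamma\in(0,1/2)$ and define
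$$H=\frac{1-\gamma}{\gamma(1-2\gamma)},\qquad \bar\Lambda=\Big(\frac{4\kappa HN}{\varepsilon}\Big)^{1/(1-\gamma)}.$$
Start with $G_{-1}=0$ and $\beta_{-1}=\infty$.

- **Step 1.** Set $\tilde T_j=T_j+(\varepsilon\tau_j/N)I$ and $g_j(z)=|z-b_j|^2_{\tilde T_j}$.
- **Step 2.** Set $G_j=G_{j-1}+\omega_jg_j$, and complete the square:
$$G_j(z)=G_j(c_j)+(z-c_j)^\top P_j(z-c_j).$$
- **Step 3.** Output $E_j=\{z:G_j(z)\le\beta_j\}$, where
$$\beta_j=\min\{\beta_{j-1},\ G_j(c_j)+H\bar\Lambda^\gamma\tau_j^\gamma\}.$$

**Theorem 3 [General Construction].** Under Assumption 2, for any decreasing sequence of nonempty bounded sets, these ellipsoids satisfy $K_j\subseteq E_j\subseteq E_{j-1}$ and $\phi(S_j)\le\kappa H\bar\Lambda^\gamma\tau_j$. For fixed $\nu$, $\gamma=1/\ln N$ and $\varepsilon=(\ln N)^{-1/\nu}$,
$$\kappa H\bar\Lambda^\gamma=e\ln N+O(\ln\ln N)\quad\text{as }N\to\infty.$$

*Proof.* Nesting holds because $G_j$ increases and $\beta_j$ decreases. Define the reserve $B_j=(1-\gamma)\tau_j^\gamma/\gamma$. By (2),
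$$\omega_j+B_j\le B_{j-1}\qquad(j\ge1).\tag{6}$$

Fix $z\in K_j$ and put
$$\Gamma=G_j(z)-G_j(c_j),\qquad \Lambda=\max\Big\{1,\frac{4N\|z-c_j\|^2}{\varepsilon\tau_j}\Big\}.$$
For $i\le j$, we have $g_i(z)\le1$ and $g_i(c_j)\ge0$. Together with the tangent inequality for $g_i$ at $z$, this gives
$$g_i(z)-g_i(c_j)\le\min\{1,\,2|z-c_j|_{\tilde T_i}\}\le\min\big\{1,\sqrt{\Lambda\tau_j/\tau_i}\big\}.$$
By Lemma 1,
$$\Gamma\le(1-\gamma)\tau_j^\gamma\Big(\frac{\Lambda^\gamma-1}{\gamma}+\frac{\Lambda^\gamma}{1/2-\gamma}\Big)=H\Lambda^\gamma\tau_j^\gamma-B_j.\tag{7}$$
By (A) and Lemma 1,
$$\|z-c_j\|^2\le\phi(P_j^{-1})\,\Gamma\le\kappa H\Lambda^\gamma\tau_j.$$
It follows that $\Lambda\le(4\kappa HN/\varepsilon)\Lambda^\gamma$, that is, $\Lambda\le\bar\Lambda$.

We now show by induction that $G_j+B_j\le\beta_j$ on $K_j$. Inequality (7) handles the second entry of the minimum defining $\beta_j$. For the first entry and $j\ge1$, (6) gives
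$$G_j(z)+B_j\le G_{j-1}(z)+\omega_j+B_j\le G_{j-1}(z)+B_{j-1}\le\beta_{j-1}.$$

Thus $E_j$ contains $K_j$, and $\beta_j-G_j(c_j)\ge B_j>0$. Its shape matrix is $(\beta_j-G_j(c_j))P_j^{-1}$, so Lemma 1 gives the size bound.

For the stated parameters, $H=\ln N+O(1)$ and $\gamma\ln\bar\Lambda=1+O(\ln\ln N/\ln N)$. This proves the asymptotic formula. ∎

Apart from the reference estimator, both recursions store $O(n^2)$ numbers.

**Remark 1.** The logarithm is a price of causality. Suppose that $\nu=1$ and that a finite sequence of sets is known in advance. Place the origin in the last set, so that $K_j\subseteq E(0,4T_j)$. Group the indices by the dyadic interval containing $\tau_j$. Let $S_j$ be four times the sum of the first reference matrices of the current and all later groups. The ellipsoids $E(0,S_j)$ are nested, contain $K_j$, and satisfy $\phi(S_j)\le16\tau_j$.

## IV. Optimality of Proposed Strategy

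In this section, $\phi=\phi_p$, $p$ is fixed, and $n$ is sufficiently large.

### A. Common Scales

Define
$$\delta=\frac1{\ln n},\qquad \ell=\lfloor\ln^4n\rfloor,\qquad r_t^2=(1-\delta)^t,\qquad h_{t+1}^2=r_t^2-r_{t+1}^2=\delta r_t^2.$$
Let $W$ be the largest integer with $Nr_W^2\ge\ell^{1/p}\delta^{-1-1/\nu}$. Then $1\le W<\ell<n$ and
$$\delta W=\frac1p\ln n+O(\ln\ln n).\tag{8}$$
Also set
$$\theta=(1+\delta)^{1+1/\nu},\qquad \chi=\theta^{-1}(1-\ell/n)^{1/p}=1-O(\delta).$$

**Lemma 2.** Let $a_1,\dots,a_t$ be orthonormal, with $t\le\ell$, and let $V_t$ be their orthogonal complement.

1. If a translate of $K$ lies in $\{y\in V_t^\perp:\|y\|\le r_t/r_W\}+r_t\mathbb B$, then $\operatorname{opt}(K)\le\theta Nr_t^2$.
2. If $a$ is uniform on the unit sphere of $V_t$, then $\mathbb E|a|_S^2\ge(n-t)^{1/p}/\phi(S)$ for every $S\succ0$.

*Proof.* See the appendix. ∎

### B. Lower Bound for Support Estimation

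We use the following *linear instances*. The nominal dynamics are $f=0$, the state box is $[-1,1]^n$, and the input box lies in the unit ball. The disturbance is $d=Uu$, where $U$ has orthonormal columns. The side information is
$$\|z-z'\|^2\le\|u-u'\|^2.\tag{9}$$
Every admissible input sequence keeps the state within its constraints. Hence any finite batch of inputs can be applied along one trajectory.

The next observation uses the averaging identity behind Kirszbraun's theorem [13].

**Lemma 3.** Suppose that $(u,z)$ satisfies (9) against the samples $(u_i,Uu_i)$. If $u'$ lies in the convex hull of the $u_i$, then $\|z-Uu'\|\le\|u-u'\|$.

*Proof.* Write $u'=\sum_i\lambda_iu_i$ as a convex combination. Since $U$ is an isometry, the variances of the $u_i$ and of the $Uu_i$ are equal. Therefore
$$0\le\sum_i\lambda_i\big(\|u-u_i\|^2-\|z-Uu_i\|^2\big)=\|u-u'\|^2-\|z-Uu'\|^2.\qquad∎$$

**Theorem 4 [Support Lower Bound].** Suppose that a possibly randomized nested estimator satisfies $\mathbb E\,\phi_p(S_t)\le R\operatorname{opt}(K_t)$ at every iteration of every linear instance with $W=O(\ln^2n)$ inputs. Then
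$$R\ge\chi\delta W\ge\frac1p\ln n-O(\ln\ln n).$$

*Proof.* Take $\mathcal U=\prod_{s=1}^W[-h_s,h_s]$. Let $U=[a_1,\dots,a_W]$ be a uniformly random orthonormal frame, independent of the estimator's randomness. At iteration $t=0,\dots,W$, apply the inputs
$$(\pm h_1,\dots,\pm h_t,0,\dots,0).$$

For $u\in\mathcal U$, let $u'$ retain only its first $t$ coordinates. Then $\|u-u'\|\le r_t$ and $\|Uu'\|\le1\le r_t/r_W$. Lemmas 3 and 2 give $\operatorname{opt}(K_t)\le\theta Nr_t^2$ for every $U$. Hence $\mathbb E\,\phi(S_t)\le R\theta Nr_t^2$.

The last ellipsoid contains all the points $\sum_s\pm h_sa_s$. Averaging its defining inequality over the signs and using (1), we obtain
$$1\ge\sum_{s=1}^Wh_s^2|a_s|^2_{S_W}\ge\sum_{t=0}^{W-1}h_{t+1}^2|a_{t+1}|^2_{S_t}.\tag{10}$$

The matrix $S_t$ depends only on $a_1,\dots,a_t$ and the estimator's randomness. Given these, $a_{t+1}$ is uniform on the unit sphere of $V_t$. Lemma 2 and Jensen's inequality give
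$$\mathbb E\big[h_{t+1}^2|a_{t+1}|^2_{S_t}\big]\ge\frac{\delta r_t^2(n-t)^{1/p}}{\mathbb E\,\phi(S_t)}\ge\frac{\chi\delta}R.$$
Take expectations in (10) and apply (8). ∎

### C. Lower Bound for General Decreasing Sets

**Theorem 5 [General Lower Bound].** Suppose that a deterministic nested estimator has ratio $R$ for $\phi_p$ on all decreasing sequences of compact convex sets with at least two points. Then
$$R\ge\frac ep\ln n-O(\ln\ln n).$$

*Proof.* Put $\alpha=\chi\delta/R$. We choose orthonormal vectors $a_s$ and signs $\sigma_s$ in response to the estimator.

*The sets.* For $0\le t\le\ell$, define
$$t^-=\max\{t-W,0\},\qquad J_t=\{t^-+1,\dots,t\},\qquad z_t=\sum_{s=1}^{t^-}\sigma_sh_sa_s,$$
and
$$K_t=z_t+\sum_{s\in J_t}[-h_s,h_s]a_s+(r_t\mathbb B\cap V_t).$$
These sets decrease because $h_{t+1}^2+r_{t+1}^2=r_t^2$. Moreover,
$$\sum_{s\in J_t}h_s^2\le r_{t^-}^2\le r_t^2/r_W^2.$$
Lemma 2 therefore gives $\phi(S_t)\le R\theta Nr_t^2$. By its second part, after seeing $E_t$ we can choose a unit vector $a_{t+1}\in V_t$ with
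$$h_{t+1}^2|a_{t+1}|^2_{S_t}\ge\alpha.$$

*Normalization.* We use the following form of the S-lemma [14]. If $F,F'$ are quadratic, $F'$ is negative somewhere, and $F'\le0$ implies $F\le0$, then $F\le\lambda F'$ everywhere for some $\lambda\ge0$. For two nested ellipsoids, $\lambda>0$ because $F$ is unbounded above. We can thus choose $\mu_t>0$ successively so that
$$F_t(z)=\mu_t\big(|z-c_t|^2_{S_t}-1\big)$$
is pointwise non-decreasing in $t$. The matrices $\mu_tS_t^{-1}$ are then non-decreasing as well. Set
$$w_{t+1}=\mu_th_{t+1}^2|a_{t+1}|^2_{S_t}\ge\alpha\mu_t>0.\tag{11}$$

*The signs.* Let
$$\mathcal V_t=\Big\{z_t+\sum_{s\in J_t}\pm h_sa_s\Big\}\subset K_t,$$
and let $Y_t\ge0$ be the average of $-F_t$ over $\mathcal V_t$.

If $t\ge W$, the sign $\sigma_{t+1-W}$ selects one half of $\mathcal V_t$. Choose a half on which the average of $-F_t$ is at most $Y_t$. If $t<W$, retain all of $\mathcal V_t$.

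The set $\mathcal V_{t+1}$ is obtained by adding $\pm h_{t+1}a_{t+1}$ to the retained points. This raises the average of $F_t$ by exactly $w_{t+1}$. Since $F_{t+1}\ge F_t$,
$$Y_{t+1}\le Y_t-w_{t+1}.\tag{12}$$
On the other hand,
$$-Y_t=F_t(z_t)+\sum_{s\in J_t}\mu_th_s^2|a_s|^2_{S_t}\ge-\mu_t+\sum_{s\in J_t}w_s.\tag{13}$$

*A delay inequality.* Define $X_t=\sum_{s=t+1}^{\ell}w_s$. By (12) and $Y_\ell\ge0$, we have $Y_t\ge X_t$. Then (13) gives $\mu_t\ge X_{t^-}$, and (11) becomes
$$X_{t+1}\le X_t-\alpha X_{t^-},\qquad 0\le t<\ell.\tag{14}$$

We finish with a finite-horizon version of the standard oscillation argument for such inequalities, cf. [12]. Let $\alpha_k=\alpha(e\alpha W)^k$. We claim that
$$X_{t+1}\le(1-\alpha_k)X_t\qquad\text{for }kW\le t<\ell.$$
For $k=0$, this follows from $X_{t^-}\ge X_t$. If it holds for $k$ and $t\ge(k+1)W$, then
$$X_{t-W}\ge e^{\alpha_kW}X_t\ge e\alpha_kWX_t.$$
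Substituting into (14) proves the claim for $k+1$.

Take $k=\lfloor(\ell-1)/W\rfloor$ and $t=\ell-1$. Since $X_\ell=0<X_{\ell-1}$, we obtain $\alpha_k\le1$. Equivalently,
$$e\alpha W\le(eW)^{1/(k+1)}.$$
Both $W$ and $k$ have order $\ln^2n$, so the right-hand side is $1+O(\delta)$. Thus
$$R=\frac{\chi\delta}{\alpha}\ge(1-O(\delta))\,e\,\delta W,$$
and (8) completes the proof. ∎

Theorems 2–5 and Proposition 1 together prove Theorem 1.

**Remark 2.** Theorem 5 also applies to bounded-error linear regression. Replace the $K_t$ by decreasing polytopes $K_t'\supseteq K_t$ with $\operatorname{opt}(K_t')\le(1+\delta)\theta Nr_t^2$. These are obtained by approximating each $K_t$ from outside and intersecting with the previous polytope. Only $\chi$ changes in the proof. Any half-space cut of a bounded parameter set is produced by one measurement with a sufficiently small regressor.

## V. Example: Lipschitz Unmodelled Dynamics

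We now take $\phi=\operatorname{tr}$ and examine the two ingredients of the SDP in [1] separately.

### A. The Greedy Objective

**Proposition 2.** Consider the rule that minimizes $\operatorname{tr}S_j$ subject to the exact inclusions $K_j\subseteq E_j\subseteq E_{j-1}$. For every $R<n$, there is a linear instance on which $\operatorname{tr}S_j>R\operatorname{opt}(K_j)$ for all $j\ge1$.

*Proof.* Take $U=I$ and $\mathcal U=\prod_{s=1}^n[-h_s,h_s]$, now with arbitrary $h_s>0$ such that $\sum_sh_s^2=1$. Apply $u=0$ in iteration $0$, so that $E_0=K_0=\mathbb B$. Apply all vertices in iteration $1$. Lemma 3 gives $K_j=\mathcal U$ for $j\ge1$.

If $\mathcal U\subseteq E(c,S)\subseteq\mathbb B$, then $S^{-1}\succeq I$ by (1). Averaging over the vertices gives
$$|c|_S^2+\sum_sh_s^2(S^{-1})_{ss}\le1.$$
Hence $c=0$, and the positive semi-definite matrix $S^{-1}-I$ has zero diagonal. Thus $S=I$, and the trace remains $n$ forever.

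The shape matrix $(\sum_sh_s)\operatorname{diag}(h)$ also encloses $\mathcal U$. Its trace $(\sum_sh_s)^2$ tends to $1$ as $h\to(1,0,\dots,0)$. ∎

### B. Constant Multipliers

Suppose that the side information is the single polynomial
$$Q(\Delta q,\Delta z)=\eta+L^2\|\Delta q\|^2-\|\Delta z\|^2,\qquad \eta\ge0,\ L>0.\tag{15}$$
Example 1 of [1] has this form. Containment is derived there from constants $\lambda_i\ge0$ such that
$$1-|z-c|_S^2\ge\sum_i\lambda_iQ(q-q_i,z-d_i)\qquad\forall q\in\mathcal Z,\ z\in\mathbb R^n.\tag{16}$$

**Proposition 3.** Let Assumption 1 hold with (15), and let $\rho>0$ be half the diagonal length of $\mathcal Z$. For every data set, (16) implies $S\succeq L^2\rho^2I$.

*Proof.* Let $q_c\pm h$ be opposite vertices of $\mathcal Z$. Choose $z_c\in D(q_c)$ and any $y$ with $\|y\|=L\rho$. Average (16) at the two points $(q_c,z_c)\pm(h,y)$.

Since $L^2\|h\|^2-\|y\|^2=0$, the right-hand side averages to $\sum_i\lambda_iQ(q_c-q_i,z_c-d_i)\ge0$. The left-hand side averages to at most $1-|y|_S^2$. Hence $|y|_S\le1$ for every such $y$. ∎

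For $\eta=0$, a single sample at $q_c$ already satisfies (16) with $S=L^2\rho^2I$. No further samples can then improve the estimate, even if the true disturbance is constant.

### C. An Estimator that Avoids Both Obstructions

Under (15), let $\zeta_j$ bound the distance from any point of $\mathcal Z$ to the sampled points. Then
$$K_j\subseteq\bigcup_i(d_i+\varrho_j\mathbb B)\subseteq\mathcal D+\varrho_j\mathbb B,\qquad \varrho_j=\sqrt{\eta+L^2\zeta_j^2}.$$
The minimum-trace ellipsoid around this finite union of balls is given by an SDP, with one exact application of the S-lemma per ball. Use it as the reference in Section III-B. Theorem 2 and the enclosure (17) below give
$$\operatorname{tr}S_j\le\big(\ln n+O(\ln\ln n)\big)\Big(\sqrt{\operatorname{opt}(\mathcal D)}+\sqrt n\,\varrho_j\Big)^2.$$
If $\eta=0$ and the samples become dense, the limiting trace is within a logarithmic factor of that of the best ellipsoid around the true support. Every certificate of the form (16) has trace at least $nL^2\rho^2$.

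## VI. Conclusion

We have determined, to leading order in the dimension, the cost of keeping ellipsoidal uncertainty estimates nested. For the trace it is $\ln n$ for disturbance supports and $e\ln n$ for general decreasing sets. The constructions supply the two properties that Robust LMPC asks of its disturbance bounds, namely containment and nesting.

The results concern the size of these bounds, and we make no claim about closed-loop cost. The explicit constants are not tuned for small $n$, where nested balls can have a better guarantee. The exact second-order terms in Theorem 1 remain open.

## VII. Appendix

### A. Proof of Proposition 1

1) Monotonicity, homogeneity and (A) follow from the eigenvalues. Property (D) holds because $\phi_p(zz^\top)=\|z\|^2$.

For $p\ge1$, (B) is the triangle inequality. For $p<1$, it is Rotfel'd's inequality $\operatorname{tr}(S+S')^p\le\operatorname{tr}S^p+\operatorname{tr}(S')^p$ [15, Ch. IV].

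The function $P\mapsto(\operatorname{tr}P^{-p})^{-1/p}$ is a multiple of a matrix mean of negative order. It is concave and positively homogeneous [16, Ch. 6], which gives (C).

2) Property (B) holds by definition. Property (D) follows from monotonicity, convexity of $\phi$, and matrix convexity of $z\mapsto zz^\top$.

For (C), use
$$y^\top(P+P')^{-1}y=\min_{a+b=y}\big(a^\top P^{-1}a+b^\top(P')^{-1}b\big).$$
Taking $a=\lambda y$ shows that $(P+P')^{-1}\preceq\lambda^2P^{-1}+(1-\lambda)^2(P')^{-1}$. Apply $\phi$ and minimize over $\lambda\in[0,1]$.

Finally, let $S_*$ maximize $\det S$ on the compact convex set $\{S\succeq0:\phi(S)\le1\}$. First-order optimality gives $\operatorname{tr}(S_*^{-1}S)\le n\phi(S)$, and hence $S\preceq n\phi(S)S_*$. In coordinates where $nS_*=I$, this is (A), and $\phi(I)=n$. ∎

### B. Proof of Lemma 2

1) For $S,S'\succeq0$ and $\lambda>0$, comparing support functions gives the standard enclosure
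$$S^{1/2}\mathbb B+(S')^{1/2}\mathbb B\subseteq\big((1+\lambda^{-1})S+(1+\lambda)S'\big)^{1/2}\mathbb B.\tag{17}$$
Let $\Pi$ be the orthogonal projector onto $V_t^\perp$. With $\lambda=\delta$, (17) encloses $K$ in an ellipsoid of shape
$$(1+\delta)r_t^2\big(I+\delta^{-1}r_W^{-2}\Pi\big).$$
Since $\phi(\Pi)\le\ell^{1/p}$, the definition of $W$ gives $\phi(\delta^{-1}r_W^{-2}\Pi)\le\delta^{1/\nu}N$. By (B), the size of this ellipsoid is at most $(1+\delta)^{1+1/\nu}Nr_t^2$.

2) Put $k=n-t$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$. The trace of $S^{-1}$ compressed to a $k$-dimensional subspace is at least the sum of its $k$ smallest eigenvalues. The power mean inequality then gives
$$\mathbb E|a|_S^2\ge\frac1k\sum_{i=1}^k\lambda_i^{-1}\ge\Big(\frac1k\sum_{i=1}^k\lambda_i^p\Big)^{-1/p}\ge\frac{k^{1/p}}{\phi_p(S)}.\qquad∎$$
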